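# On the Uncomputability of Divergences between Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which real numbers occur as the $\chi^2$-distance of two probabilistic automata with rational weights. For unambiguous automata, this distance is rational when it is finite. We show that, for arbitrary automata, its finite values are exactly the non-negative left-computably enumerable reals. In particular, there are two finite automata whose distance is Chaitin's halting probability $\Omega$. The same characterization holds for the Rényi divergence of every rational order greater than one, even when the first automaton is a fixed one-state automaton over two letters. The relative entropy, which has order one, is thus the last computable member of this family.

The characterization is effective and can also be achieved with a bounded number of states. It implies that these divergences admit no approximation algorithm and that their finiteness is $\Sigma^0_2$-complete. We prove the same characterization for the unnormalized relative entropy of weighted automata, and for the unnormalized Hellinger, Jensen-Shannon and Triangle distances.

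Finally, we extend the result from numbers to functions, by characterizing all marginals of reciprocals of weighted automata.

## 1. Introduction

Probabilistic automata, or hidden Markov models over finite strings, are standard models of text, speech and biological sequences. Evaluating a learned model, compressing a large one, or sampling from one model in place of another all require a measure of the discrepancy between two such automata. Common choices are the relative entropy and the $\chi^2$-distance, which is the variance of the likelihood ratio in importance sampling. They correspond to the orders one and two in the family of Rényi divergences $D_\alpha$.

Cortes, Mohri, Rastogi and Riley [2008] showed that, for unambiguous automata, the relative entropy and related sums defined by monoid morphisms reduce to shortest-distance computations. For an arbitrary automaton $B$ and a one-state automaton $A_0$, they showed that $D(A_0\|B)$ is finite exactly when $B$ accepts all strings. They deduced that computing the relative entropy is PSPACE-hard, and conjectured that this question about $B$ is undecidable. A related conjecture for $L_p$ distances appears in [Cortes et al., 2007].

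The language of a probabilistic automaton is regular, so the first conjecture does not hold as stated. The relative entropy can in fact be approximated to any precision. So can the $L_1$ distance, although comparing it exactly with a threshold is undecidable [Kiefer, 2018]. The question behind these conjectures remains: can ambiguity make a standard distance between finite automata uncomputable, and how complicated can its value be?

We give a complete answer for the $\chi^2$-distance and for all Rényi divergences of rational order. For $\alpha>1$, the divergence is obtained from a series of non-negative computable terms. It is therefore *left-computably enumerable* (left-c.e.), that is, the limit of a computable non-decreasing sequence of rationals. Our main result, Theorem 7, is that there is no other restriction:

> For every rational $\alpha>1$ and every left-c.e. $\rho\in[0,\infty]$, there is a probabilistic automaton $B$ over $\{0,1\}$, with rational weights and accepting all strings, such that $D_\alpha(A_0\|B)=\rho$.

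This is stronger than the undecidability of a decision problem. There is a single pair of automata whose distance has digits that no program can produce. The construction is also effective, and it shows that finiteness of the divergence from $A_0$ does become undecidable once the order is raised by any positive rational.

The relative entropy escapes only because probabilistic automata have finite total weight. The unnormalized relative entropy of weighted automata, considered in the conclusion of [Cortes et al., 2008], also takes every left-c.e. value (Theorem 10).

The main difficulty is that a weighted automaton cannot select the valid computations of a machine. A sum over all strings includes infinitely many invalid computations, and these could overwhelm the valid ones. We construct an automaton whose *reciprocal* is exactly the probability law of a counter machine subject to noise. One register of that machine is generated backward in time, which makes longer runs more reliable. The total effect of all errors is then a small computable number, which the recursion theorem allows us to cancel exactly.

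Section 2 gives the definitions and the facts from computability theory that we use. Section 3 introduces the divergences and treats the computable cases. Section 4 constructs a universal weighted automaton and compares the construction with earlier work. Section 5 proves the characterization for probabilistic automata, and Section 6 proves it for unnormalized divergences. Section 7 extends it to functions on strings.

## 2. Preliminaries

### 2.1. *Weighted and Probabilistic Automata*

All weighted automata are finite, have no $\epsilon$-transitions, and have non-negative rational weights. We write $A(x)$ for the sum of the weights of the accepting paths labeled with $x$. The language $L(A)=\{x:A(x)>0\}$ is regular. The automaton is *unambiguous* if each string labels at most one accepting path, and *probabilistic* if $\sum_xA(x)=1$.

We use the following standard facts.

- The functions defined by weighted automata are effectively closed under sum, pointwise product (intersection), restriction to a regular language, and multiplication by $\kappa\theta^{|x|}$ for positive rationals $\kappa,\theta$.
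- A finite total weight $\sum_xA(x)$ is rational and can be computed by solving a linear system.
- A trim probabilistic automaton can be reweighted, without changing its graph or its distribution, so that the outgoing and final weights sum to one at each state.

By the last fact, our results on probabilistic automata also hold for stochastic automata.

### 2.2. *Left-c.e. Numbers*

A real number is *computable* if an algorithm approximates it within $2^{-n}$ on input $n$. A number $\rho\in[0,\infty]$ is *left-c.e.* if it is the supremum of a computable sequence of rationals. A program for that sequence is a *description* of $\rho$. The halting probability $\Omega$ of a universal prefix-free machine is left-c.e. but not computable, and its binary expansion is algorithmically random [Chaitin, 1975].

Let $W_0,W_1,\ldots$ be a standard enumeration of the computably enumerable subsets of $\mathbb N\times\mathbb N$, and define

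$$v(e)=\sum_{(j,l)\in W_e}2^{-l}\in[0,\infty].\tag{1}$$

From a description of $\rho$, one can compute an index $e$ with $v(e)=\rho$. To do so, approximate $\rho$ by a non-decreasing sequence of dyadic rationals starting at $0$. Split each increment into terms $2^{-l}$, and enumerate each term with a fresh $j$.

We use Kleene's recursion theorem in the following form [Rogers, 1967]: from a program for a total computable function $\varphi$, one can compute an index $e$ such that $W_e=W_{\varphi(e)}$.

### 2.3. *Counter Machines*

**Definition 1.** *A* machine *has two integer counters, a finite set of states $Q$, an initial state $q_0$, and a set of* marked *states. Each state $q$ either tosses a coin or tests one counter. It also has an update vector $d(q)\in\{-1,0,1\}^2$ and two successors, $\mathrm{next}(q,0)$ and $\mathrm{next}(q,1)$.*

On input $I$, the counters start at $(I,0)$. In state $q$, the machine first obtains a bit $b$. For a coin toss, $b$ is a fresh fair bit. For a test, $b=1$ exactly when the tested counter is positive. The machine then adds $d(q)$ to the counters and moves to $\mathrm{next}(q,b)$. It runs forever.

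Let $\pi_m$ be the probability that the state after $m$ steps is marked. Then $V(M,I)=\sum_{m\ge0}\pi_m$ is the expected number of visits of the machine $M$ to marked states.

There is a fixed machine $M^*$ such that

$$V(M^*,2^e3^k)=v(e)\qquad\text{for all }e,k\ge0.\tag{2}$$

To see this, consider a register program that receives $e$ and $k$, ignores $k$, and enumerates $W_e$ without repetition. For each pair $(j,l)$, it tosses $l$ coins and passes once through a marked state if they all come up $1$. Its expected number of marked visits is $v(e)$. Two counters simulate any register program by storing the register contents as exponents of distinct primes [Minsky, 1967]. Coin tosses and marks involve only the finite control, so this simulation preserves them.

## 3. Divergences

### 3.1. *Definition*

For probabilistic automata $A,B$ and a positive order $\alpha\ne1$, let

$$Z_\alpha(A\|B)=\sum_{x\in L(A)}A(x)^\alpha B(x)^{1-\alpha},\qquad D_\alpha(A\|B)=\frac{\ln Z_\alpha(A\|B)}{\alpha-1}.\tag{3}$$

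A negative power of zero is infinite. The divergence of order one is the relative entropy,
$$D_1(A\|B)=\sum_{x\in L(A)}A(x)\ln\frac{A(x)}{B(x)}.$$
The $\chi^2$-distance is

$$\chi^2(A\|B)=\sum_x\frac{(A(x)-B(x))^2}{B(x)}=Z_2(A\|B)-1.\tag{4}$$

For rational $\alpha>1$, the partial sums in (3) show that $Z_\alpha-1$ and $D_\alpha$ are left-c.e. The map $\rho\mapsto \exp((\alpha-1)\rho)-1$ and its inverse effectively preserve left-c.e. numbers. It therefore suffices to characterize the values of $Z_\alpha-1$.

### 3.2. *Computable Cases*

If both automata are unambiguous, the powers in (3) can be applied to each transition separately, as in [Cortes et al., 2008, Section 7]. A finite $Z_\alpha$ is then algebraic for rational $\alpha$, and rational for $\alpha=2$. For orders at most one, ambiguity does not prevent approximation.

**Proposition 2.** *Let $\alpha\in(0,1]$ be rational. Given probabilistic automata $A$ and $B$, one can decide whether $D_\alpha(A\|B)$ is finite and, if so, approximate it to any precision.*

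**Proof.** Let $\alpha=1$. If $L(A)\not\subseteq L(B)$, which is decidable, the divergence is infinite. Otherwise, one can compute $C$ such that all non-zero values $A(x)$ and $B(x)$ lie between $\exp(-C(|x|+1))$ and $1$. The strings longer than $T$ then contribute at most $C\sum_{|x|>T}(|x|+1)A(x)$ in absolute value. This bound can be computed by linear algebra, and it tends to zero.

Let $\alpha<1$. The divergence is finite exactly when $L(A)\cap L(B)\neq\emptyset$. The inequality $A(x)^\alpha B(x)^{1-\alpha}\le A(x)+B(x)$ gives a computable bound on the tail of $Z_\alpha$ that tends to zero. □

## 4. Reciprocal Sums of Weighted Automata

The *reciprocal sum* of a weighted automaton $G$ is

$$S(G)=\sum_{x\in L(G)}\frac1{G(x)}.\tag{5}$$

This section constructs one automaton, with one parameter in its weights, whose reciprocal sum takes every positive left-c.e. value.

### 4.1. *Noisy Counter Machines*

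For $n\in\mathbb Z$, define

$$\psi(n)=2^n+3+2^{1-n},\qquad\text{so that}\qquad \frac1{\psi(n)}=\frac1{1+2^{n-1}}-\frac1{1+2^n}.\tag{6}$$

The right-hand side telescopes, so $1/\psi$ is a probability distribution on $\mathbb Z$. It is a discretized logistic law. We call a random variable $\xi$ with this distribution a *noise*. For integers $y$ and $R\ge0$,

$$\Pr[\xi\le y]=\frac1{1+2^{-y}},\qquad \Pr[\xi>y]=\frac1{1+2^{y}},\qquad\Pr[|\xi|>R]\le2^{1-R}.\tag{7}$$

In particular, $\Pr[\xi\le0]=1/2$. Since $\psi(1-n)=\psi(n)$, a noise is also even with probability exactly $1/2$. We use this law because the probabilities of points and of half-lines are all reciprocals of sums of exponentials with positive coefficients.

**Definition 3.** *Fix a machine $M$, an input $I\ge4$, and a horizon $m\ge0$. Let $\zeta_t,\eta_t,\xi^1_t,\xi^2_t,\beta_t$, for $0\le t\le m$, be independent noises. The* noisy run *is defined as follows. First, going backward in time, set*

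$$z_{m+1}=I,\qquad z_t=2z_{t+1}+\zeta_t\quad(0\le t\le m).$$

*Then, going forward from $q_0$, set*

$$u_0=|z_0|+\eta_0,\qquad c^1_0=2Iu_0+\xi^1_0,\qquad c^2_0=\xi^2_0,$$

*and, for $0\le t<m$,*

$$u_{t+1}=u_t+\eta_{t+1},\qquad c^i_{t+1}=c^i_t+2d_i(q_t)u_t+\xi^i_{t+1},\qquad q_{t+1}=\mathrm{next}(q_t,b_t).$$

*For $0\le t\le m$, the bit $b_t$ is $1$ exactly when $\beta_t\le y_t$. Here $y_t=0$ if $q_t$ tosses a coin, and $y_t=c^i_t-u_t$ if $q_t$ tests counter $i$.*

The register $u$ is a unit of measurement: a counter value $n$ is represented by approximately $2nu$. The backward register $z$ makes this unit large when the horizon is long.

Let $\tilde\pi_m$ be the probability that $q_m$ is marked in the noisy run of horizon $m$.

**Lemma 4.** *Let $K=\lfloor(I/4)^{1/3}\rfloor$ and $R=\max(m,K)$. Then*

$$|\tilde\pi_m-\pi_m|\le30R^32^{-R}.\tag{8}$$

*Consequently, $\gamma(M,I)=\sum_{m\ge0}(\tilde\pi_m-\pi_m)$ is a computable real, uniformly in $M$ and $I$. It tends to zero as $I\to\infty$, at a computable rate independent of $M$.*

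**Proof.** Note that $R\ge1$. Let $\mathcal E$ be the event that all $5(m+1)$ noises have absolute value at most $R$ and that $|z_0|>5R^3$. By (7), the first condition fails with probability at most $20R2^{-R}$. For the second condition, write

$$z_0=2^{m+1}I+\sum_{t=0}^m2^t\zeta_t.$$

If $m\le K$, the first condition implies the second, since then $z_0\ge2^{m+1}(I-K)\ge6K^3$.

If $m>K$, fix an integer $z$. Given $\zeta_0,\ldots,\zeta_{t-1}$, the congruence $z_0\equiv z\pmod{2^{t+1}}$ allows at most one parity for $\zeta_t$. Hence $\Pr[z_0=z]\le2^{-m-1}$, and

$$\Pr[|z_0|\le5R^3]\le(10R^3+1)2^{-R-1}.$$

In both cases, $\mathcal E$ fails with probability at most $30R^32^{-R}$.

Now run the exact machine, using the indicator of $\beta_t\le0$ as its coin at time $t$. These bits are independent and fair. We show by induction that, on $\mathcal E$, the two runs visit the same states.

Put $U=u_0$, so that $U>4R^3$. Suppose the states agree up to time $t\le m$, and let $n^i_t$ be the exact counter values. We have $|u_t-U|\le tR$ and

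$$|c^i_t-2Un^i_t|\le R+\sum_{j<t}(2jR+R)=(t^2+1)R.$$

If $q_t$ tests counter $i$, it follows that

$$|y_t-(2n^i_t-1)U|\le(t^2+t+1)R\le3R^3.$$

Thus $y_t>R$ when $n^i_t\ge1$, and $y_t<-R$ when $n^i_t\le0$. Since $|\beta_t|\le R$, the bit $b_t$ is the correct result of the test. Coin tosses agree by construction. This completes the induction and proves (8).

Each $\pi_m$ is a rational that can be computed. Each $\tilde\pi_m$ can be approximated to any precision by restricting the noises to a finite range and applying (7). Finally, (8) bounds the tails of the series defining $\gamma$, and it gives

$$|\gamma(M,I)|\le30(K+1)K^32^{-K}+30\sum_{m>K}m^32^{-m}.$$

The remaining assertions follow. □

### 4.2. *Automaton Formulation*

We write noisy runs as strings. The alphabet $\Sigma$ contains the *headers* $(q,b)\in Q\times\{0,1\}$, and two letters $a_+,a_-$ for each of the four registers $a\in\{z,u,c^1,c^2\}$. A value $n$ of register $a$ is written $a_+^n$ if $n\ge0$, and $a_-^{-n}$ otherwise. Both $n$ and $|n|$ are linear functions of the letter counts.

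A *block* is a header followed by values of the four registers, in a fixed order. Let $L_M$ be the set of non-empty sequences of blocks whose headers $(q_0,b_0),\ldots,(q_m,b_m)$ start at the initial state, satisfy $q_{t+1}=\mathrm{next}(q_t,b_t)$, and end in a marked state. The register values are unconstrained, so $L_M$ is regular.

**Proposition 5.** *From $M$ and $I\ge4$, one can construct a weighted automaton $G$ with $L(G)=L_M$ and the following property. If $x\in L_M$ has $m+1$ blocks, then $1/G(x)$ is the probability that the noisy run of horizon $m$ is $x$. In particular, $G(x)\ge1$ on $L_M$, and*

$$S(G)=V(M,I)+\gamma(M,I).\tag{9}$$

*The automaton has one initial state, and its initial and final weights are $1$. Its labeled graph does not depend on $I$. Each transition weight has the form $\kappa\,4^{jI}$, where $\kappa>0$ and $j\in\{-1,0,1\}$ do not depend on $I$.*

**Proof.** The noisy run equals $x$ exactly when the $4(m+1)$ additive noises take the values prescribed by $x$ and each $\beta_t$ lies on the prescribed side of $y_t$. Put $\omega_t=1+2^{(1-2b_t)y_t}$. By independence, (6) and (7), this event has probability $1/(g_0g_1\cdots g_{m+1})$, where

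$$\begin{aligned}
g_0&=\psi(u_0-|z_0|)\,\psi(c^1_0-2Iu_0)\,\psi(c^2_0),\\
g_{t+1}&=\omega_t\,\psi(z_t-2z_{t+1})\,\psi(u_{t+1}-u_t)\prod_{i=1}^2\psi\big(c^i_{t+1}-c^i_t-2d_i(q_t)u_t\big)\qquad(0\le t<m),\\
g_{m+1}&=\omega_m\,\psi(z_m-2I).
\end{aligned}$$

It remains to compute $g_0\cdots g_{m+1}$ with a weighted automaton.

Expand each $g_t$ by choosing one summand in each of its factors. This gives at most $2\cdot3^4$ *terms*, which we keep distinct even if their values coincide. A term of $g_t$ has the form $\kappa2^{\lambda+\lambda'}$. Here $\kappa$ is a positive rational, and $\lambda$ and $\lambda'$ are integer linear forms in the letter counts of blocks $t-1$ and $t$ respectively. The form for an absent block is zero. The list of terms of $g_{t+1}$ depends only on the header $(q_t,b_t)$ and on whether block $t$ is the last.

While reading block $t$, the automaton stores:

- the state of a deterministic automaton for $L_M$;
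- a guess of whether block $t$ is the last;
- one term of $g_t$ and one term of $g_{t+1}$.

On the header of block $t$, it guesses whether the block is the last, chooses a term of $g_{t+1}$, and takes the coefficient $\kappa$ of that term as the transition weight. On the first header, it also chooses a term of $g_0$ and multiplies by its coefficient. On later headers, the term of $g_t$ is retained from the preceding block, which must not have been guessed to be the last.

On a register letter, the transition weight is $2^n$, where $n$ is the sum of the coefficients of that letter in the two stored forms for block $t$. A state is final if the deterministic automaton accepts and the current block was guessed to be the last.

The accepting paths for $x$ correspond bijectively to the choices of one term from each $g_t$, and the weight of a path is the product of the chosen terms. Hence $G(x)=g_0\cdots g_{m+1}$.

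The input occurs only in $\psi(c^1_0-2Iu_0)$ and $\psi(z_m-2I)$. It contributes a factor $4^{\pm I}$ to some transitions on the letters $u_\pm$ of the first block, and to some transitions on the last header. Finally, summing over $x$ gives $S(G)=\sum_m\tilde\pi_m$, which is (9). □

### 4.3. *Universal Automaton*

Let $G_I$ be the automaton of Proposition 5 for the fixed machine $M^*$, and let $L=L_{M^*}$. The empty string is not in $L$. The next theorem allows a perturbation $\gamma'_I$, which will later absorb the effect of normalization.

**Theorem 6.** *Let $(\gamma'_I)_{I\ge4}$ be a uniformly computable sequence of reals with $|\gamma'_I|\le1/I$. From a description of any left-c.e. $\rho\in(0,\infty]$, one can compute an integer $I$ such that*

$$S(G_I)+\gamma'_I=\rho.$$

*In particular, the numbers $S(G_I)$ are exactly the left-c.e. elements of $(0,\infty]$.*

**Proof.** Put $\delta_I=\gamma(M^*,I)+\gamma'_I$. Enumerate $\rho$ until a rational $\rho_0$ with $0<\rho_0\le\rho$ appears. By Lemma 4, we can compute $k\ge2$ such that $|\delta_I|<\rho_0$ for all $I\ge3^k$.

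For each $e$, let $I(e)=2^e3^k$. The real $\delta_{I(e)}$ is computable uniformly in $e$, whatever the set $W_e$ is. Hence $\rho-\delta_{I(e)}$ is positive and left-c.e., uniformly in $e$. By Section 2.2, there is a total computable function $\varphi$ with

$$v(\varphi(e))=\rho-\delta_{I(e)}\qquad\text{for all }e.$$

The recursion theorem gives an index $e$ with $W_e=W_{\varphi(e)}$. For $I=I(e)$, Equations (2) and (9) yield

$$S(G_I)+\gamma'_I=v(e)+\delta_I=v(\varphi(e))+\delta_I=\rho.$$

Conversely, each $S(G_I)$ is a non-empty sum of positive rationals that can be enumerated, so it is positive and left-c.e. □

### 4.4. *Comparison with Previous Work*

The closest published result is that of Chistikov, Kiefer, Murawski and Purser [2022]. They prove that the finiteness of $\sup_xA(x)/B(x)$ is undecidable and that no algorithm approximates this supremum. This is the case of order $\alpha=\infty$. A supremum can be driven up by a single string, however improbable. At a finite order, each likelihood ratio is weighted by the probability of its string, and the contributions of all other strings must be controlled as well.

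The undecidability result of Kiefer [2018] concerns the exact comparison of a computable number with a threshold. Lin and McCarthy [2022] obtain uncomputable partition functions for energy-based sequence models, which are far more expressive than finite automata. On the positive side, Fuh et al. [2021] characterize the Rényi divergence rate of hidden Markov models under regularity conditions.

Several ingredients of our construction have precedents. Comparing unary blocks through exponential weights, in order to check counter computations, goes back to Freivalds [1981] and Condon and Lipton [1989]. Unreliable simulations of counter machines with small total error are used by Soloveichik et al. [2008]. The form of our main statement follows Hochman and Meyerovitch [2010], who characterized the entropies of multidimensional shifts of finite type by one-sided computability.

The additional ingredients here are the exact representation of a noisy run by the reciprocal of an automaton, the backward register, and the cancellation of the resulting computable error.

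## 5. Rényi Divergences of Arbitrary Probabilistic Automata

### 5.1. *Characterization*

Let $A_0$ be the one-state probabilistic automaton over $\{0,1\}$ with $A_0(w)=\frac12\,4^{-|w|}$. It is an instance of the automaton used in [Cortes et al., 2008, Section 5].

**Theorem 7.** *Let $\alpha>1$ be rational. As $B$ ranges over the probabilistic automata with $L(B)=\{0,1\}^*$, the values of $D_\alpha(A_0\|B)$ are exactly the left-c.e. elements of $[0,\infty]$. The same holds for $\chi^2(A_0\|B)$. For a positive value, $B$ can be computed from a description of that value.*

**Proof.** All values are left-c.e. by Section 3.1, and $B=A_0$ gives zero. Write $\alpha=1+p/r$ with positive integers $p,r$. We construct an automaton $B_I$ for every $I\ge4$.

We first express $S(G_I)$ as a sum of inverse $p$th powers. Let $H$ be a common denominator of the weights of $G_I$. Replace each transition of weight $\kappa$ by $H\kappa$ distinct parallel transitions of weight one. The resulting automaton $N$ has exactly $N(x)=H^{|x|}G_I(x)$ accepting paths labeled with $x$.

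Let $\Gamma$ be the alphabet of tuples $(a,j,e_1,\ldots,e_{p-1})$, where $a\in\Sigma$, $1\le j\le H$, and each $e_i$ is a transition of $N$ labeled with $a$. For $y\in\Gamma^*$, let $\bar y\in\Sigma^*$ be its first track. Let $L'$ be the regular language of those $y$ for which $\bar y\in L$ and each of the $p-1$ transition tracks is an accepting path. Each $x\in L$ has $H^{|x|}N(x)^{p-1}$ preimages in $L'$. Therefore

$$\sum_{y\in L'}N(\bar y)^{-p}=\sum_{x\in L}\frac{H^{|x|}}{N(x)}=S(G_I).\tag{10}$$

For a large integer $k$, encode the letters of $\Gamma$ by distinct binary strings of length $pk$. Let $\hat y$ denote the encoding of $y$, and let $\hat L=\{\hat y:y\in L'\}$. On this regular language, define

$$B_I(\hat y)=4^{-(p+r)k|y|}\,N(\bar y)^r.$$

Let $\mu_A$ and $\mu_B$ be the total weights of $\hat L$ under $A_0$ and $B_I$. The empty string is not in $L'$, and $N(x)\le C^{|x|}$, where $C$ is the number of transitions of $N$. Thus $\mu_A$ and $\mu_B$ are bounded by explicit geometric series that tend to zero as $k\to\infty$. For large $k$, both are rationals less than one, and they can be computed.

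Outside $\hat L$, define

$$B_I(w)=\frac{1-\mu_B}{1-\mu_A}\,A_0(w).$$

By Section 2.1, $B_I$ is given by a weighted automaton. It is probabilistic and accepts all strings.

Since $A_0(\hat y)=\frac12\,4^{-pk|y|}$ and $p\alpha=(p+r)(\alpha-1)$, the powers of $4$ cancel:

$$A_0(\hat y)^\alpha\,B_I(\hat y)^{1-\alpha}=2^{-\alpha}N(\bar y)^{-p}.$$

The strings outside $\hat L$ contribute $(1-\mu_A)^\alpha(1-\mu_B)^{1-\alpha}$ to $Z_\alpha$. Together with (10), this gives

$$2^\alpha\big(Z_\alpha(A_0\|B_I)-1\big)=S(G_I)+\gamma'_I,\qquad \gamma'_I=2^\alpha\big((1-\mu_A)^\alpha(1-\mu_B)^{1-\alpha}-1\big).\tag{11}$$

Choose $k$ effectively from $I$ so that $|\gamma'_I|\le1/I$. The sequence $(\gamma'_I)$ is then uniformly computable. By Theorem 6, the left-hand side of (11) can be made equal to any prescribed left-c.e. element of $(0,\infty]$. The theorem now follows from Section 3.1. □

In Theorem 7, the size of $B$ depends on the value to be realized. If both automata may vary, it is enough to change their weights.

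**Theorem 8.** *For every rational $\alpha>1$, there are two fixed finite labeled graphs with the following property. From a description of any left-c.e. $\rho\in(0,\infty]$, one can compute weights that turn them into probabilistic automata $A,B$ with $L(A)=L(B)$ and $D_\alpha(A\|B)=\rho$. The same holds for $\chi^2$, with $A$ deterministic.*

**Proof.** Write $\alpha=1+p/r$. For a small positive rational $\theta$ and for $x\in L$, put

$$A(x)=\theta^{p|x|}G_I(x)^{p-1},\qquad B(x)=\theta^{(p+r)|x|}G_I(x)^{p+r-1}.$$

The total weights $\mu_A,\mu_B$ of $L$ tend effectively to zero with $\theta$. Assign the remaining weights $1-\mu_A$ and $1-\mu_B$ to the empty string.

Both automata are built by intersection, so their graphs do not depend on $I$ or $\theta$. When $p=1$, the automaton $A$ can be taken deterministic.

Since $(p-1)\alpha+(p+r-1)(1-\alpha)=-1$, we have

$$Z_\alpha(A\|B)-1=S(G_I)+\big((1-\mu_A)^\alpha(1-\mu_B)^{1-\alpha}-1\big).$$

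Choose $\theta$ from $I$ so that the last term has absolute value at most $1/I$, and apply Theorem 6. □

### 5.2. *Hardness Results*

**Corollary 9.** *Let $\mathcal D$ be $\chi^2$, or $D_\alpha$ for a rational $\alpha>1$. The following statements hold for the pairs of automata of Theorem 7, and also for the pairs of bounded size of Theorem 8.*

*(a) There is a pair with $\mathcal D=\Omega$.*

*(b) For any left-c.e. $0<\rho_0<\rho_1\le\infty$, no algorithm distinguishes the pairs with $\mathcal D=\rho_0$ from those with $\mathcal D=\rho_1$. In particular, $\mathcal D$ cannot be approximated within any fixed additive error or factor, even when it is promised to be finite.*

*(c) Deciding whether $\mathcal D<\infty$ is $\Sigma^0_2$-complete. It therefore remains undecidable with an oracle for the halting problem.*

**Proof.** Statement (a) holds because $\Omega$ is positive and left-c.e.

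For (b), given a Turing machine, enumerate the approximations of $\rho_0$. If the machine halts, enumerate those of $\rho_1$ as well. This describes $\rho_1$ if the machine halts, and $\rho_0$ otherwise. Now apply the effective part of Theorem 7 or Theorem 8.

For (c), finiteness means that some integer bounds all partial sums in (3), which is a $\Sigma^0_2$ condition. Conversely, $1+|W_e|$ is left-c.e. uniformly in $e$, and the finiteness of $W_e$ is $\Sigma^0_2$-complete [Rogers, 1967]. □

### 5.3. *Remarks*

Proposition 2 and Corollary 9 classify all positive rational orders: $D_\alpha$ is computable for arbitrary probabilistic automata if and only if $\alpha\le1$.

For a given pair, an uncomputable value can occur only at the boundary of convergence. If $Z_{\alpha'}<\infty$ for a rational $\alpha'>\alpha>1$, Hölder's inequality gives

$$\sum_{|x|>T}A(x)^\alpha B(x)^{1-\alpha}\le Z_{\alpha'}^{\frac{\alpha-1}{\alpha'-1}}\Big(\sum_{|x|>T}A(x)\Big)^{\frac{\alpha'-\alpha}{\alpha'-1}},$$

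so $Z_\alpha$ is a computable real. This is why the exponential factors in the proofs above have to cancel exactly.

## 6. Unnormalized Relative Entropy

For weighted automata with the same language, whose total weights need not be finite, the *unnormalized relative entropy* is

$$\sum_{x\in L(A)}\Big(A(x)\ln\frac{A(x)}{B(x)}-A(x)+B(x)\Big).$$

Every summand is non-negative. More generally, call $f:(0,\infty)\to[0,\infty)$ *admissible* if it is three times continuously differentiable, its values at rationals are uniformly computable, $f(1)=f'(1)=0$, and $f''(1)$ is positive and computable. Define

$$D_f(A\|B)=\sum_{x\in L(A)}B(x)\,f\!\left(\frac{A(x)}{B(x)}\right).$$

Up to constant factors, the following divergences are of this form.

| Divergence | $f(t)$ |
|---|---|
| Relative entropy | $t\ln t-t+1$ |
| Symmetrized relative entropy | $(t-1)\ln t$ |
| Squared Hellinger | $(\sqrt t-1)^2$ |
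| Jensen-Shannon | $t\ln t-(t+1)\ln\frac{t+1}2$ |
| Triangle | $(t-1)^2/(t+1)$ |
| $\chi^2$ | $(t-1)^2$ |

**Theorem 10.** *For every admissible $f$, the values of $D_f$ on pairs of weighted automata with the same language are exactly the left-c.e. elements of $[0,\infty]$. All positive values are realized effectively on two fixed labeled graphs, with $B\le A\le2B$. The conclusions of Corollary 9 therefore hold for $D_f$.*

**Proof.** A sum of uniformly computable non-negative terms is left-c.e., and $A=B$ gives zero. For an integer $H>|\Sigma|$, define automata with language $L$ by

$$B(x)=H^{2|x|}G_I(x),\qquad A(x)=B(x)+H^{|x|}.$$

Their graphs do not depend on $I$ or $H$. We have $A(x)/B(x)=1+t_x$, where $t_x=H^{-|x|}/G_I(x)$. Since $G_I(x)\ge1$, it follows that $0<t_x\le H^{-|x|}$. Moreover, $B(x)t_x^2=1/G_I(x)$.

By Taylor's formula, there is a constant $C$ depending only on $f$ such that

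$$\left|\frac{2}{f''(1)}B(x)f(1+t_x)-\frac1{G_I(x)}\right|\le C\,B(x)t_x^3\le C\,H^{-|x|}.$$

Let $\gamma'_I$ be the sum over $x\in L$ of the expression inside the absolute value. This series has computable terms and converges at an explicit geometric rate, with $|\gamma'_I|\le C\sum_{n\ge1}(|\Sigma|/H)^n$. Choose $H$ from $I$ so that this bound is at most $1/I$. Then

$$\frac2{f''(1)}D_f(A\|B)=S(G_I)+\gamma'_I,$$

and Theorem 6 applies. The proof of Corollary 9 carries over unchanged. □

## 7. Marginals of the Reciprocal of a Weighted Automaton

The reciprocal sum removes all the letters of a string by summation. One can instead sum out only some of them, as one does with hidden variables. For a weighted automaton $G$ over $\Sigma$ and a monoid morphism $h:\Sigma^*\to\Delta^*$, define

$$S_h(G)(w)=\sum_{x\in L(G),\ h(x)=w}\frac1{G(x)}.$$

**Theorem 11.** *A function $F:\Delta^*\to[0,\infty]$ has the form $S_h(G)$ if and only if:*

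*(i) $F(w)$ is left-c.e., uniformly in $w$;*

*(ii) the support of $F$ is regular; and*

*(iii) for some constant $c$, $F(w)\ge2^{-c(|w|+1)}$ on that support.*

**Proof.** Let $F=S_h(G)$. Condition (i) is immediate, and the support $h(L(G))$ is regular. Removing the cycles with empty image from an accepting path shows that each $w$ in the support has a preimage $x\in L(G)$ of length $O(|w|+1)$. Since $G(x)$ is at most exponential in $|x|+1$, condition (iii) follows.

Conversely, assume (i)–(iii), with $c\ge1$. We may assume that $F$ has full support. Otherwise, replace its zeros by ones, realize the resulting function, and restrict $G$ to the inverse image under $h$ of the original support.

Regard $W_e$ as a subset of $\Delta^*\times\mathbb N\times\mathbb N$, and put $v(e,w)=\sum_{(w,j,l)\in W_e}2^{-l}$. Allow machines to have *reading states*, whose successor depends on the next letter of an input $w\#$, where $\#$ is an end marker.

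As in Section 2.3, there is a machine $M_e$, computable from $e$, that starts with counters $(4,0)$, reads and stores $w$, and then makes an expected number $v(e,w)$ of marked visits. Its finite control records whether $\#$ has been read. Marked states occur only afterward, and reading states only before. We also require each reading state to be entered through a chain of $k$ idle states, with $k$ chosen below.

Apply the construction of Proposition 5 with $I=4$, including in each reading header the letter that is read. Call the resulting automaton $G^e$. Let $h$ map a header that reads a letter of $\Delta$ to that letter, and erase every other symbol.

For fixed $w$, storing the input position in the finite control turns $M_e$ into a machine $M_{e,w}$ in the sense of Definition 1. The strings of $L_{M_{e,w}}$ correspond bijectively, with equal weights, to the strings of $L(G^e)$ with image $w$. By (9),

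$$S_h(G^e)(w)=v(e,w)+\gamma(M_{e,w},4).$$

Neither an exact nor a noisy run of $M_{e,w}$ can reach a marked state in fewer than $k(|w|+1)$ steps. By (8), for $k$ large enough in terms of $c$ alone,

$$|\gamma(M_{e,w},4)|\le\sum_{m\ge k(|w|+1)}30m^32^{-m}<2^{-c(|w|+1)}.$$

Thus $F(w)-\gamma(M_{e,w},4)$ is positive and left-c.e., uniformly in $e$ and $w$. It therefore equals $v(\varphi(e),w)$ for some total computable function $\varphi$. For an index $e$ with $W_e=W_{\varphi(e)}$, we obtain $S_h(G^e)=F$. □

For example, the universal a priori probability on $\{0,1\}^*$ is uniformly left-c.e. and dominates a constant multiple of $A_0$ [Li and Vitányi, 2008]. It is therefore exactly a marginal of the reciprocal of one finite weighted automaton.

## 8. Conclusion

We characterized the values of the $\chi^2$-distance, and of the Rényi divergences of rational order greater than one, between probabilistic automata. We did the same for the unnormalized relative entropy between weighted automata. In each case, the values are all the non-negative left-c.e. numbers, and a bounded number of states suffices. The algorithms known for unambiguous automata therefore have no extension to arbitrary automata for these quantities, whatever running time and fixed approximation error are allowed.

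The automata constructed here are exponentially ambiguous, since they choose a new term in every block. We do not know whether a polynomially ambiguous pair can have an uncomputable $\chi^2$-distance. We have also not tried to minimize the number of states in Theorem 8.
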